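# Gomory Cuts Can Be Exponentially Stronger Than Lopsided and Lovász–Schrijver Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Kis and Molinaro connected the Gomory mixed integer cut to the lopsided cut through a family of liftings. We prove that the two ends of this family are exponentially far apart, even when cuts are iterated. We give a 0,1 program with one equation, $2n+2$ variables and coefficients of $O(n)$ bits on which one Gomory mixed integer cut closes the integrality gap. For large $n$, fewer than $2^{n^{1/50}}$ lopsided, lift-and-project or semidefinite Lovász–Schrijver cuts cannot improve the linear programming bound at all, provided that they use only the integrality of the original variables. The cuts may be reused, may have arbitrary real coefficients, and may be combined with branching on variables.

**Keywords:** Gomory mixed integer cut, lopsided cut, lifting, lift-and-project, Lovász–Schrijver cut, cutting plane proof

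## 1 Introduction

Cornuéjols, Kis and Molinaro [6] described a family of liftings of the Gomory function, called wedge inequalities, which runs from the Gomory mixed integer (GMI) cut to the lopsided cut of Balas and Qualizza [4]. In their experiments, one round of cuts gave better bounds as the lifting approached the GMI cut. This leaves open whether the choice of lifting matters when cuts are applied repeatedly. A weaker lifting, or no lifting, might catch up after a moderate number of further cuts.

We show that catching up can take exponentially many cuts. Our example is a single 0,1 row with entries of size at most $W$, on which one GMI cut proves optimality. For large $n$, any improvement of the linear programming bound requires $\min\{W/n,\,2^{n^{1/50}}\}$ unlifted or lopsided cuts, when only the original variables are treated as integer. The bound survives if we also allow sparse disjunctive cuts, branching on variables, and the semidefinite cuts of Lovász and Schrijver [13]. It is exponential when $W$ has $n$ bits. Hence the proof system $LS_+$ does not simulate Chvátal–Gomory refutations of systems of linear inequalities, even quasi-polynomially.

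The comparison of these two proof systems goes back to Pudlák [17]. Equations like ours are hard for branching on variables [12] or on sparse disjunctions [5], and for static and tree-like $LS_+$ proofs [10]. Pitassi and Segerlind [16] separated tree-like $LS_+$ from cutting planes. These results do not cover proofs that reuse cuts. For such proofs, exponential lower bounds are due to Dash [8] for lift-and-project cuts and to Sheshadri [18] for $LS_+$. Both bounds continue to hold when rounding is allowed, so they give no separation from it. Oliveira and Pudlák [15] gave a separation in the opposite direction. We know of no earlier exponential separation in our direction for refutations that reuse cuts.

The proof has two parts. Section 3 shows that our cuts approach a certain integral hyperplane slowly, as long as they remove none of its points. This concerns the length of a derivation of a given inequality, a subject studied for matrix cuts by Dash [7]. It is not enough for a refutation, which is free to remove those points a few at a time. Section 4 contains the main step: every short refutation can be restricted to a derivation of the kind that Section 3 excludes. That step borrows an argument of Turán and Vatan [19] for linear decision lists, the double sampling of Vapnik and Chervonenkis [20], and the switching lemma of Håstad [11].

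## 2 Setup

Given positive integers $n$ and $W$, consider the program

$$
\begin{aligned}
\min\ & y_0\\
& x=\tfrac12-\tfrac12 y_0+W\sum_{j=1}^n (y_j-y_{n+j})\\
& x,y_0,\dots,y_{2n}\in\{0,1\}.
\end{aligned}\tag{IP}
$$

Its optimal value is 1. Its linear relaxation has value 0, and the equation is the row of an optimal tableau with basic variable $x$ and fractional part $f=1/2$.

For $\alpha\in(0,1]$, the wedge inequality of a row $x=f+\sum r_jy_j$ is $\sum\bar\pi_\alpha(r_j)y_j\ge1$, where by [6, Proposition 2]

$$\bar\pi_\alpha(r)=\min\left\{\frac{\lceil\alpha r\rceil-r}{f},\ \frac r{1-f}-\frac{\lfloor\alpha r\rfloor(1-\alpha(1-f))}{\alpha f(1-f)}\right\}.$$

The GMI cut is the case $\alpha=1$, and the lopsided cut is the limit as $\alpha\to0$.

**Proposition 1.** *If $\alpha\in(0,1]$ and $\alpha W$ is an integer, then adding the wedge inequality to the relaxation of (IP) raises its value to 1. In particular, the GMI cut does so.*

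*Proof.* We have $\bar\pi_\alpha(-1/2)=1$ and $\bar\pi_\alpha(\pm W)=\mp2(1-\alpha)W$. Using the equation, the cut becomes $\alpha y_0\ge\alpha+2(1-\alpha)x$. Since $x\ge0$, it implies $y_0\ge1$. $\square$

### 2.1 Local cuts

Let $P\subseteq[0,1]^N$ be a polytope. A *literal* is one of the functions $x_j$ and $1-x_j$. A *moment functional* is a linear functional $E$ on the polynomials of degree at most two such that $E[1]=1$, $E[x_j^2]=E[x_j]$ for all $j$, and $E[p^2]\ge0$ for all affine $p$. The set $N_+(P)$ of [13] consists of the points $(E[x_j])_j$, where $E$ is a moment functional with $E[\ell p]\ge0$ for every literal $\ell$ and every affine $p$ that is nonnegative on $P$.

A linear inequality is an *$s$-local cut* for $P$ if it is valid for one of the following sets:

(a) $\{x\in P: x_j\in\{0,1\}\text{ for all }j\in J\}$, where $|J|\le s$;

(b) $P\cap(\{C=0\}\cup\{C\ge1\})$, where $C$ is a sum of literals and ones, with repetitions allowed;

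(c) $N_+(P)$.

The cut itself may be dense and may have arbitrary real coefficients. In a *sequence* of cuts, each is a cut for the polytope obtained by adding all the previous ones.

Type (a) with $|J|=1$ gives the lift-and-project cuts [2], which include the cuts from the unlifted Gomory function [3]. Type (a) also contains every split cut whose disjunction involves at most $s$ variables.

Type (b) contains the lopsided cuts. Indeed, take any row in which the basic variable $x$ and the integer variables $y_j$ are literals, and the continuous variables are affine functions that are nonnegative on $P$. By the proof of [6, Corollary 1], its lopsided cut is valid for (b) with $C=(1-x)+\sum_{r_j>1-f}y_j$.

A *substitution* is a map $\varphi:[0,1]^{N'}\to[0,1]^N$ each of whose coordinates is 0, 1 or a literal.

**Lemma 1.** *If $c\le0$ is an $s$-local cut for $P$ and $\varphi$ is a substitution, then $c\circ\varphi\le0$ is an $s$-local cut for $\varphi^{-1}(P)$.*

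*Proof.* In case (a), the coordinates of $\varphi$ in $J$ depend on at most $s$ variables. In case (b), $C\circ\varphi$ is again a sum of literals and ones. In case (c), if $E$ certifies $\xi\in N_+(\varphi^{-1}(P))$, then $p\mapsto E[p\circ\varphi]$ certifies $\varphi(\xi)\in N_+(P)$. $\square$

### 2.2 The lower bound

We consider branch-and-cut trees in which a node either adds a cut, inherited by its descendants, or branches on a variable. The *size* of a tree is its number of cuts plus its number of branchings.

**Theorem 1.** *Let $n$ be sufficiently large and let $W$ be any positive integer. Every branch-and-cut tree that uses $n^{1/50}$-local cuts and proves a positive lower bound for (IP) has size at least $\min\{W/n,\ 2^{n^{1/50}}\}$.*

We derive this from a statement about cuts alone. From now on $s$ is a sufficiently large integer, and

$$m=s^2,\qquad w=10s^2,\qquad q=s^9,\qquad g=2s^{15},\qquad k=g^2s^2,\qquad N=(k+1)g.$$

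**Theorem 2.** *Let $L$ be an integer with $1\le L<2^s$, and let $|\varepsilon|\le 1/(200s^3(L+2))$. No sequence of at most $L$ $s$-local cuts makes the polytope*

$$\Big\{x\in[0,1]^N:\ \sum_jx_j=N/2+\varepsilon\Big\}$$

*empty.*

*Proof of Theorem 1, assuming Theorem 2.* Suppose there is such a tree of size $L<\min\{W/n,2^{n^{1/50}}\}$. Then $L\ge1$. With $s=\lceil n^{1/50}\rceil$, the tree has at most $2^s$ leaves, and no leaf contains a point with $y_0=0$.

Fix $y_0=0$ and walk down from the root. At a branching on a variable that is already fixed, follow the consistent child. At any other branching, follow a child with at most half of the leaves, and fix the variable accordingly. We reach a leaf after fixing at most $s$ further variables.

Fix $x$ if it is still free, and complement $y_{n+1},\dots,y_{2n}$. The equation becomes $\sum_{j=1}^{2n}y_j=n\pm1/(2W)$. Since $N=O(s^{47})$ is even and at most $2n-2s$, we can fix more of these variables so that $N$ remain and exactly half of the fixed ones equal 1. By Lemma 1, the cuts along our path make the polytope of Theorem 2 empty, with

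$$|\varepsilon|=\frac1{2W}<\frac1{2nL}\le\frac1{200s^3(L+2)}.$$

This contradicts Theorem 2. $\square$

Each linear inequality in an $LS_+$ proof is valid for $N_+$ of the polytope defined by the earlier ones. Taking $W=2^n$ in the argument above gives the following.

**Corollary 1.** *The equation $2x=1+2^{n+1}\sum_{j=1}^n(y_j-y_{n+j})$ in 0,1 variables is refuted by one Chvátal–Gomory cut. For large $n$, every dag-like $LS_+$ refutation of it has at least $2^{n^{1/50}}$ lines, whatever the size of their coefficients.*

## 3 Cuts that preserve a hyperplane

In this section there are $4m$ variables, divided into two halves of $2m$ variables each. For $r=1,2$, let $h_r$ be the sum of the variables in half $r$, minus $m$. Define

$$X=\{x\in[0,1]^{4m}:h_1+h_2=\varepsilon\},\qquad \eta_i=\frac1{100(i+1)}.$$

**Proposition 2.** *Let $1\le t\le2^s$ and $|\varepsilon|\le\eta_t$. Apply a sequence of $t$ $s$-local cuts to $X$, and suppose that the first $t-1$ are valid for $X\cap\{h_2=0\}$. Then the resulting polytope contains a point with $h_2\ge\eta_t$ and a point with $h_2\le-\eta_t$.*

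For cuts of type (c) we need a moment functional that has a fractional coordinate sum, as in Grigoriev [9], but is concentrated near a given 0,1 point.

**Lemma 2.** *Let $z\in\{0,1\}^{2m}$ have $m$ ones. Choose two coordinates where $z$ is 0 and two where it is 1, and let $|\tau|\le1/4$. There is a moment functional $E$ such that:*

1. *$E[\ell\ell']\ge0$ for all literals $\ell,\ell'$;*
2. *$E[(\sum_j x_j-m-\tau)\,p]=0$ for all affine $p$;*
3. *if $\ell(z)=0$, then $E[\ell]\le3|\tau|/2$, and $E[\ell]=0$ unless $\ell$ is on a chosen coordinate.*

*Proof.* By complementing all variables if necessary, assume $\tau\ge0$. Replace the variables that were not chosen by their values in $z$. Let $\ell_1,\dots,\ell_4$ be the literals on the chosen coordinates that vanish at $z$, with $\ell_1,\ell_2$ on the zeros of $z$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, set

$$E[\ell_i]=\tfrac32\tau,\quad E[\ell_j]=\tau,\quad E[\ell_1\ell_2]=\tfrac52\tau^2,\quad E[\ell_3\ell_4]=\tfrac12\tau,\quad E[\ell_i\ell_j]=\tfrac34\tau+\tfrac12\tau^2.$$

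Properties 1 and 3 follow by inspection. The five functions

$$\ell_1+\ell_2-\ell_3-\ell_4-\tau,\qquad \ell_1-\ell_2,\qquad\ell_3-\ell_4,\qquad\ell_3+\ell_4-2\tau,\qquad1$$

form a basis of the affine functions of the chosen variables. They are pairwise orthogonal for the form $(p,p')\mapsto E[pp']$, and their squares have values $0$, $3\tau-5\tau^2$, $\tau$, $3\tau-4\tau^2$ and $1$. This gives $E[p^2]\ge0$ and Property 2. $\square$

*Proof of Proposition 2.* Complementing all variables changes the signs of $h_1$, $h_2$ and $\varepsilon$, so it suffices to find the first point. Let $P_i$ be the polytope after $i$ cuts.

Call an affine function *positive* if it is a nonnegative combination of 1 and the literals. By Farkas' lemma, each of the first $t-1$ cuts is equivalent on $X$ to $\kappa h_2\le a$, with $a$ positive and $\kappa\in\{-1,0,1\}$. We call it an *upper cut* if $\kappa=1$. The others hold throughout $X\cap\{h_2\ge0\}$.

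A 0,1 vector is *balanced* if $h_1=h_2=0$ there. Given a set $Z$ of balanced vectors, a coordinate is *free* if it is not constant on $Z$. We say that $Z$ is *spread* if it is nonempty and its members have more than $s$ free zeros and more than $s$ free ones in each half. These counts are the same for all members. If $Z$ is not spread, its projection on one of the halves therefore has at most $(2m)^s$ elements.

**Claim 1.** *Let $0\le i<t$ and let $Z$ be spread. Suppose that $a\ge\eta_i$ on $Z$ for every upper cut $h_2\le a$ among the first $i$ cuts. Then $P_{i+1}$ contains a point $\bar x$ such that $h_2(\bar x)\ge\eta_{i+1}$ and*

$$\eta_{i+1}\,a(\bar x)\le h_2(\bar x)\max_Za\quad\text{for every positive }a.$$

*Proof.* Let $H=\eta_i/(1+6\eta_i)$. Then $(1-6H)\eta_i=H$, $|\varepsilon|\le H\le1/100$, and

$$\eta_{i+1}=\frac H{1+94H}\le\frac H{(1+24H)^2}.$$

So it is enough to find $\bar x\in P_{i+1}$ with

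$$h_2(\bar x)\ge\frac H{1+24H},\qquad a(\bar x)\le(1+24H)\max_Za\quad\text{for every positive }a.\tag1$$

A literal on a free coordinate equals 1 somewhere on $Z$. Hence its coefficient in a positive function $a$ is at most $\max_Za$.

Suppose first that cut $i+1$ has type (a) or (b). For $z\in Z$, a free one $j$ of $z$ in the first half, and a free zero $j'$ of $z$ in the second half, let

$$\bar x=z-(H-\varepsilon)e_j+He_{j'}.$$

This point lies in $X$ and satisfies (1). Every earlier upper cut has $a(\bar x)\ge(1-2H)a(z)\ge H=h_2(\bar x)$, so $\bar x\in P_i$.

It remains to choose $z,j,j'$ so that $\bar x$ satisfies the disjunction. In case (a), take $j,j'\notin J$. In case (b), if $C$ has no literal on a free coordinate, then $C(\bar x)$ is an integer for every choice. Otherwise choose $z$ so that such a literal equals 1, and take $j,j'$ different from its coordinate. Then $C(\bar x)\ge1$.

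Now suppose that the cut has type (c). For $z\in Z$ and $\tau\in\{0,H\}$, apply Lemma 2 to the first half with parameter $\varepsilon-\tau$ and to the second half with parameter $\tau$, always choosing free coordinates. Define the moments involving both halves as products of first moments. The covariance matrix is then block diagonal, so this gives a moment functional $E_{z,\tau}$.

Under $E_{z,\tau}$, products of literals have nonnegative values. Eight chosen literals that vanish at $z$ have value at most $3H$, and all other literals that vanish at $z$ have value 0. Thus a product of two literals that equal 1 at $z$ has value at least $1-6H$. For every earlier upper cut we obtain

$$E_{z,\tau}[\ell a]\ge(1-6H)\,a(z)\ge H\quad\text{whenever }\ell(z)=1.\tag2$$

Fix $z\in Z$, and let $\ell_1,\dots,\ell_8$ be the chosen literals of $E_{z,H}$. Pick $z^r\in Z$ with $\ell_r(z^r)=1$, and set

$$E=E_{z,H}+3H\sum_{r=1}^8E_{z^r,0}.$$

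For every literal $\ell$ we have $E[\ell(h_1+h_2-\varepsilon)]=0$ and $E[\ell h_2]=H\,E_{z,H}[\ell]\ge0$. The latter value is at most $H$ if $\ell(z)=1$, at most $3H^2$ if $\ell$ is some $\ell_r$, and 0 otherwise. By (2), $E[\ell(a-h_2)]\ge0$ for every earlier upper cut. The conditions for the bounds and for the other earlier cuts hold term by term.

Hence $E/(1+24H)$ certifies a point $\bar x\in N_+(P_i)\subseteq P_{i+1}$. It has $h_2(\bar x)=H/(1+24H)$. Each of the nine functionals gives a positive function $a$ a value of at most $(1+24H)\max_Za$, so (1) holds. $\square$

We now construct product sets $Y_i\times Y_i'$ of balanced vectors, for $0\le i<t$, on which $a\ge\eta_i$ for all upper cuts among the first $i$ cuts. Start with all balanced vectors. If cut $i+1<t$ is not an upper cut, keep the same set. If it is an upper cut $h_2\le a$, let

$$Z=\{z\in Y_i\times Y_i':a(z)<\eta_{i+1}\}.$$

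If $Z$ were spread, Claim 1 would give a point of $P_{i+1}$ with $a(\bar x)<h_2(\bar x)$, which is impossible. So we can remove $Z$ by deleting at most $(2m)^s$ elements from one factor.

Since $\binom{2m}m\ge2^{s^2}>2^s(2m)^s$, both factors of $Y_{t-1}\times Y'_{t-1}$ have more than $(2m)^s$ elements. This set is therefore spread, and Claim 1 gives the required point of $P_t$. $\square$

## 4 Restricting a refutation

We turn to Theorem 2. Suppose that cuts $c^1\le0,\dots,c^L\le0$ make the polytope empty, padding the sequence with trivial cuts if necessary. Append the cut given by the constant function $c^{L+1}=1$. There are at most $2^s$ cuts in all. Set

$$\delta=\frac1{200(L+2)},\qquad\text{so that}\quad s^3|\varepsilon|\le\delta.$$

We will find an index $t$ and a substitution under which the first $t$ cuts contradict Proposition 2. For an affine function $c$, we write $c_j$ for its coefficients and $c\cdot v=\sum_j c_jv_j$, where the sum runs over the coordinates on which $v$ is defined.

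### 4.1 Random blocks

Let $\mathcal H$ be the set of vectors obtained from the coefficient vector of a cut by subtracting one of its entries from all entries. Then $|\mathcal H|\le N2^s$.

Call $R\subseteq\{1,\dots,N\}$ *representable* if there are a set $D$ of at most $2s$ coordinates, at most $2s+1$ vectors $a^i\in\mathcal H$, and numbers $\omega_i$ such that

$$R=\big\{j:\text{ some }v\in\{0,\pm1\}^D\text{ has }|a^i_j-a^i\cdot v|\le\omega_i\text{ for all }i\big\}.$$

**Lemma 3.** *The coordinates can be partitioned into blocks $B_0,\dots,B_k$ of size $g$ so that every representable set containing one of $B_1,\dots,B_k$ contains all but at most $w$ elements of $B_0$.*

*Proof.* Given $D$ and $a^i$, the number $\omega_i$ matters only through its comparison with at most $N3^{2s}$ values. So the number of representable sets is at most

$$(N+1)^{2s}\big(N2^s(N3^{2s}+1)\big)^{2s+1}\le2^{9s^2}.$$

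Choose the partition uniformly at random. Fix $R$ and $b\ge1$, and condition on $B_0\cup B_b$. The conclusion fails for $R$ and $b$ only if this union has more than $w$ elements outside $R$ and all of them fall in $B_0$. This has probability at most $2^{-w}$. Since $k2^{9s^2}2^{-w}<1$, some partition works. $\square$

Fix this partition. Subtract a multiple of the equation from each cut so that a median entry among its coefficients on $B_0$ becomes zero. The new coefficient vectors belong to $\mathcal H$. Each has at least $g/2$ nonnegative and at least $g/2$ nonpositive entries in $B_0$. Let $\lambda(c)$ be the $q$-th largest of the numbers $|c_j|$, $j\in B_0$.

### 4.2 Choosing a cut

The next lemma is the argument of [19], with $k+1$ blocks in place of two.

**Lemma 4.** *There are an index $t\le L+1$ and sets $T_b\subseteq\{0,1\}^{B_b}$, each consisting of $2^{g-2s}$ vectors with $g/2$ ones, such that everywhere on $T_0\times\dots\times T_k$*

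$$c^i\le-\delta\lambda(c^i)\ \text{ for }i<t,\qquad c^t>-\delta\lambda(c^t).$$

*Proof.* Initially let $A_b$ contain all vectors in $\{0,1\}^{B_b}$ with $g/2$ ones. There are at least $2^{g-s}$ of them. Process the cuts in order. For the current cut $c$, let $T_b$ consist of the $2^{g-2s}$ members $u$ of $A_b$ with the largest values of $c\cdot u$, breaking ties arbitrarily.

If the minimum of $c$ on $\prod T_b$ exceeds $-\delta\lambda(c)$, stop. Otherwise delete $T_b$ from $A_b$ for every $b$. On the remaining product, $c$ is at most that minimum. The sets $A_b$ are large enough for $2^s$ steps, and the process stops at $c^{L+1}$ at the latest. $\square$

### 4.3 Coefficients on one block

We now fix all variables outside $B_0$. If a cut varies considerably on many of the sets $T_b$, a random choice leaves it a large slack. If it varies little, its coefficients have an approximate additive structure, which Lemma 3 carries over to $B_0$. The following lemma says that the slack always exceeds the error in this structure.

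**Lemma 5.** *There are a point $\bar u\in T_1\times\dots\times T_k$ and a $0,\pm1$ matrix $M$ with the following properties. The columns of $M$ are indexed by $B_0$. It has at most $3s^2$ rows, one of which is all ones. For each $i\le t$ there are $\rho_i\ge0$, a vector $\theta^i$ in the row space of $M$, and a set $S_i\subseteq B_0$ with $|S_i|\le w$, such that:*

1. *$|c^i_j-\theta^i_j|\le\rho_i$ for all $j\in B_0\setminus S_i$;*
2. *for all $u\in T_0$,*
$$c^i(u,\bar u)\le-\delta\lambda(c^i)-2g\rho_i\ \text{ for }i<t,\qquad c^t(u,\bar u)>-\delta\lambda(c^t)+2g\rho_t.$$

*Proof.* Fix $b\ge1$. Let $D_b\subseteq B_b$ be a maximal set such that no two distinct members of $T_b$ agree outside $D_b$. Then $|T_b|\le2^{g-|D_b|}$, so $|D_b|\le2s$. By maximality, for each $j\in B_b\setminus D_b$ we can select two members of $T_b$ whose difference is $e_j-v$ with $v\in\{0,\pm1\}^{D_b}$. For a cut $c$, let $\omega_b(c)$ be the largest value of $|c_j-c\cdot v|$ over the selected pairs.

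**Claim 2.** *There are vectors $v_b(j)\in\{0,\pm1\}^{D_b}$, $j\in B_0$, such that every cut $c$ satisfies*

$$|c_j-c\cdot v_b(j)|\le(4s+1)\,\omega_b(c)$$

*for all but at most $w$ indices $j\in B_0$.*

*Proof.* Assume first that all $\omega_b(c)$ are positive. Restrict the vectors $c/\omega_b(c)$ to $D_b$, and choose among them a basis of their span with maximum volume, that is, a barycentric spanner [1]. It comes from at most $2s$ cuts, which we call basic. By Cramer's rule, every restricted vector is a combination of the basis with coefficients in $[-1,1]$.

Say that $v\in\{0,\pm1\}^{D_b}$ *fits* $c$ at $j$ if $|c_j-c\cdot v|\le\omega_b(c)$. Let $v_b(j)$ be a vector that fits all basic cuts at $j$ if there is one, and 0 otherwise.

Now fix any cut $c$. The set of $j$ at which some $v$ fits both $c$ and all basic cuts is representable. It contains $B_b$: use the selected pairs, and $v=e_j$ for $j\in D_b$. By Lemma 3, it misses at most $w$ elements of $B_0$. At any other $j\in B_0$, both $v$ and $v_b(j)$ fit the basic cuts. So $|c'\cdot(v-v_b(j))|\le2\omega_b(c')$ for each basic cut $c'$, and hence $|c\cdot(v-v_b(j))|\le4s\,\omega_b(c)$. This gives the bound.

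If some $\omega_b(c)$ vanish, add a common positive number to all of them and let it tend to zero. There are finitely many choices for the vectors and the exceptional sets, so one choice works in the limit. $\square$

Let $\bar\omega_i$ be a median of $\omega_1(c^i),\dots,\omega_k(c^i)$, and set $\rho_i=(4s+1)\bar\omega_i$. Say that block $b$ *serves* $i$ if $\omega_b(c^i)\le\bar\omega_i$. Each $i$ is served by at least half of the blocks. We can therefore repeatedly pick a block that serves at least half of the remaining indices. At most $s+1$ blocks serve all $i\le t$.

For each picked block, form the matrix with columns $v_b(j)$. Stack these matrices and add a row of ones to obtain $M$. For a picked block $b$ that serves $i$, set $\theta^i_j=c^i\cdot v_b(j)$. Claim 2 gives Property 1.

For Property 2, choose $\bar u_b$ independently for $b=1,\dots,k$, uniformly among the at most $2g$ members of $T_b$ that occur in selected pairs. Fix $i<t$. At least $k/2$ blocks have $\omega_b(c^i)\ge\bar\omega_i$. In each of them,

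$$c^i\cdot\bar u_b\le\max_{u\in T_b}c^i\cdot u-\bar\omega_i$$

holds with probability at least $1/(2g)$. By the Chernoff bound, it holds in at least $k/(8g)$ blocks, except with probability at most $e^{-k/(32g)}<2^{-s}$. The same argument applies to $-c^t$. So one choice of $\bar u$ improves all the inequalities of Lemma 4, the $i$-th by at least

$$\frac{k}{8g}\,\bar\omega_i=\frac{gs^2}8\,\bar\omega_i\ge2g\rho_i.\qquad\square$$

### 4.4 The substitution

Each row of $M$ takes at most $g+1$ values on 0,1 vectors. Hence $Mu$ takes at most $(g+1)^{3s^2}\le2^{s^3/10}$ values. Choose $U\subseteq T_0$ on which $Mu$ is constant, with $|U|\ge2^{g-s^3/2}$.

Let $\bar U$ be the set of vectors in $\{0,1\}^{B_0}$ that, on each set of $w$ coordinates, agree with some member of $U$. It contains $U$, and it is the solution set of a CNF formula with clauses of $w$ literals. We use it to deal with the exceptional sets $S_i$.

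We need the switching lemma in the following form ([11]; see [14, Section 4.4]). Take a CNF formula with clauses of at most $w$ literals. Leave each variable free independently with probability $\beta$, and give the others uniformly random values. Then the restricted function has decision tree depth at least $r$ with probability at most $(5\beta w)^r$.

**Lemma 6.** *Let $J_1,J_2\subseteq B_0$ satisfy $|J_1|\ge g/3$ and $|J_2|\ge q/3$. There are $u\in U$, $j_1\in J_1$, $j_2\in J_2$ and a substitution $\chi:[0,1]^{4m}\to[0,1]^{B_0}$ such that:*

1. *the image of $\chi$ lies in $\operatorname{conv}\bar U$;*
2. *$M(\chi(\xi)-u)=h_1(\xi)\,Me_{j_1}+h_2(\xi)\,Me_{j_2}$ for all $\xi$;*
3. *there are $2q$ vectors $v\in\{0,\pm1\}^{B_0}$ with $Mv=Me_{j_1}$ whose supports are disjoint and have size at most $s^3$.*

*Proof.* Let $G\subseteq B_0$ contain each coordinate independently with probability $1/(10w)$. Let $u\in\{0,1\}^{B_0}$ be uniformly random and independent of $G$. Write $u_K$ for the vector that equals $u$ on $K$ and 0 elsewhere.

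Given $G$, construct disjoint sets $K_1,\dots,K_{2q}\subseteq G$ in turn. Start $K_r$ as the empty set. As long as some unused element of $G$ raises the entropy of $Mu_{K_r}$ by at least $1/10$ of a bit, add it to $K_r$. This entropy never exceeds $s^3/10$, so $|K_r|\le s^3$. The sets depend only on $G$.

The expected sizes of $G\cap J_1$ and $G\cap J_2$ are at least $s^{13}/150$ and $s^7/300$. So with probability at least $1/2$ we have

$$|G\cap J_1|>2qs^3,\qquad|G\cap J_2|>10s^6.\tag3$$

For such a $G$, choose $j_1\in G\cap J_1$ outside all the sets $K_r$. Choose $j_2\in G\cap J_2$ outside the first $10s^3$ of them.

An *up move* for $j$ in $K_r$ is a vector $v$ supported in $K_r$ such that $u+v$ is a 0,1 vector and $Mv=Me_j$. A *down move* is defined in the same way with $Mv=-Me_j$. Fix $G$ and $j\in G\setminus(K_1\cup\dots\cup K_r)$. Let $\beta_+$ and $\beta_-$ be the probabilities that $K_r$ has no up move and no down move for $j$, respectively.

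Adding $j$ to $K_r$ would raise the entropy by the mutual information between $u_j$ and $Mu_{K_r}+u_jMe_j$. This sum determines the uniform bit $u_j$ with probability $(\beta_++\beta_-)/2$, so the mutual information is at least that large. By the construction of $K_r$, it follows that $\beta_++\beta_-<1/5$. In particular, each $K_r$ has an up move for $j_1$ for some value of $u$. This proves Property 3.

For $r\le10s^3$, call $K_r$ *good* if it has up and down moves for both $j_1$ and $j_2$. Given $G$, these events are independent and have probability at least $3/5$. By Hoeffding's inequality, the probability that fewer than $2s^3$ sets are good is at most $e^{-3s^3}$.

Restrict the formula for $\bar U$ by fixing the variables outside $G$ according to $u$. By the switching lemma, its decision tree depth is at least $s^3$ with probability at most $2^{-s^3}$.

The probability that (3) holds and $u\in U$ is at least $2^{-s^3/2-1}$, which exceeds $e^{-3s^3}+2^{-s^3}$. So we can fix $G$ and $u\in U$ such that (3) holds, at least $2s^3$ sets are good, and the restricted formula has a decision tree of depth less than $s^3$.

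The path of $u$ in this tree ends in an accepting leaf. At least $s^3\ge4m$ good sets avoid the variables queried on that path. Every change of $u$ inside these sets stays in $\bar U$. From $4m$ different such sets, take $m$ up moves and $m$ down moves for $j_1$, and the same for $j_2$. Give each move $v$ a variable $\xi_v$, placing the moves for $j_1$ in the first half and those for $j_2$ in the second. Then

$$\chi(\xi)=u+\sum_{v\text{ up}}\xi_v\,v+\sum_{v\text{ down}}(1-\xi_v)\,v$$

is a substitution with Properties 1 and 2. $\square$

### 4.5 Proof of Theorem 2

Write $\lambda_i=\lambda(c^i)$. At least $q$ coordinates of $B_0$ have $|c^t_j|\ge\lambda_t$. Choose a sign $\sigma\in\{-1,1\}$ such that at least $q/2$ of them have $\sigma c^t_j\ge\lambda_t$. Set

$$J_1=\{j\in B_0\setminus S_t:\sigma c^t_j\le0\},\qquad J_2=\{j\in B_0\setminus S_t:\sigma c^t_j\ge\lambda_t\}.$$

These sets have at least $g/2-w$ and $q/2-w$ elements, so Lemma 6 applies. Define $\varphi(\xi)=(\chi(\xi),\bar u)$.

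The point $(u,\bar u)$ has $N/2$ ones, and $M$ has a row of ones. Hence the coordinates of $\varphi(\xi)$ sum to $N/2+h_1+h_2$, and the preimage of the initial polytope is the polytope $X$ of Section 3. By Lemma 1, the inequalities $c^i\circ\varphi\le0$, $i\le t$, form a sequence of $s$-local cuts for $X$.

We now estimate these cuts. Given $u'\in\bar U$, choose $u''\in U$ that agrees with $u'$ on $S_i$. Since $\theta^i\cdot u''=\theta^i\cdot u$, Property 1 of Lemma 5 gives

$$\big|c^i(u',\bar u)-c^i(u'',\bar u)-\theta^i\cdot(u'-u)\big|\le g\rho_i.$$

Combine this with Property 2 of Lemma 5, take convex combinations, and use Properties 1 and 2 of Lemma 6. Since $h_1=\varepsilon-h_2$ on $X$, we obtain on $X$

$$c^i\circ\varphi\ \le\ -\delta\lambda_i-g\rho_i+\varepsilon\theta^i_{j_1}+h_2(\theta^i_{j_2}-\theta^i_{j_1})\qquad(i<t),\tag4$$

$$c^t\circ\varphi\ >\ -\delta\lambda_t+g\rho_t+\varepsilon\theta^t_{j_1}+h_2(\theta^t_{j_2}-\theta^t_{j_1}).\tag5$$

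Fewer than $q+w\le2q$ coordinates of $B_0$ lie in $S_i$ or have $|c^i_j|>\lambda_i$. So one of the vectors $v$ in Property 3 of Lemma 6 avoids all of them. For every $i\le t$, this yields

$$|\varepsilon\theta^i_{j_1}|=|\varepsilon|\,|\theta^i\cdot v|\le|\varepsilon|s^3(\lambda_i+\rho_i)\le\delta(\lambda_i+\rho_i).\tag6$$

By (4) and (6), the first $t-1$ cuts are valid for $X\cap\{h_2=0\}$. Also $|\varepsilon|\le2\delta\le\eta_t$. Proposition 2 therefore gives a point $\xi\in X$ that satisfies all $t$ cuts and has $2\delta\le\sigma h_2(\xi)\le m$.

The choice of $J_1$ and $J_2$ gives $\sigma(\theta^t_{j_2}-\theta^t_{j_1})\ge\lambda_t-2\rho_t$. By (5) and (6),

$$c^t(\varphi(\xi))>-\delta\lambda_t+g\rho_t-\delta(\lambda_t+\rho_t)+2\delta\lambda_t-2m\rho_t=(g-\delta-2m)\rho_t\ge0.$$

Thus $\xi$ violates cut $t$. This contradiction proves Theorem 2. $\square$

## 5 Discussion

Proposition 1 and Theorem 1 show that a great deal can be lost in the limit $\alpha\to0$. With $W=2^n$, a single wedge inequality with $\alpha=2^{-n}$ solves (IP), while lopsided cuts need exponentially many steps to move the bound. The observation in [6] that both are split cuts does not capture this difference. Our result concerns the worst case, and it does not predict the size of the effect on benchmark instances.

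The treatment of slack variables as continuous cannot be dropped from Theorem 2. For $0<\varepsilon<1$, the function $C=\sum_jx_j-N/2$ is nonnegative on the polytope and integral at 0,1 points. If it were allowed in (b), one cut would make the polytope empty.

Our bound is exponential only when $W$ is exponentially large, although $W$ has polynomially many bits. Corollary 1 concerns systems of linear inequalities, and we do not obtain the corresponding separation for CNF formulas. We have not tried to optimize the exponent $1/50$.
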